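# Dueling Bandits with Qualitative Feedback: The Cost of Finding an Unbeaten Arm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the qualitative dueling bandit (QDB) problem of Xu, Honda and Sugiyama, in which pulling one of $K$ arms returns a grade on an ordinal scale with $L$ levels. Their Condorcet guarantee compares the pulled arm only with the Condorcet winner. We determine the cost of strengthening it to a guarantee against every opponent. For all $L\ge13$, the number of pulls needed to find an arm whose worst winning probability is within $\varepsilon$ of the best possible, with error probability $\delta$, is
$$\Theta\Big(\frac K{\varepsilon^2}\log\frac{\log M}{\delta}+\frac K\varepsilon\log\min\{K,L\}\Big),\qquad M=\min\Big\{K,\binom{L+\lceil1/\varepsilon\rceil}{L}\Big\}.$$
The corresponding minimax regret is $\Theta((K\log\log K)^{1/3}T^{2/3})$ for large $K$ and $T\ge K^2$. The lower bounds hold even when a Condorcet winner exists, and the upper bounds do not require one. The double logarithm is forced by encoding point–line incidences in a scale with thirteen levels.

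## 1 Introduction

In the multi-armed bandit (MAB) problem, an agent learns which of $K$ arms is best from numeric rewards. The dueling bandit (DB) problem (Yue et al., 2012) replaces these rewards by noisy comparisons of two arms.

The qualitative dueling bandit (QDB) problem (Busa-Fekete et al., 2013; Xu et al., 2019) lies between the two. A pull returns an ordinal grade, and one arm beats another if its grade is more likely to be higher than lower. Xu et al. (2019) showed that observing grades can be much more efficient than observing duels. They treated the Condorcet and Borda winners and asked for algorithms that handle other notions of a winner.

Their Condorcet regret has two limitations. It is undefined when there is no Condorcet winner. It also charges an arm only for its loss to that winner, although the arm may lose far more heavily to another one. Both limitations disappear if an arm is judged by its worst opponent. The best arm is then the *maximin winner* (Simpson, 1969), which is the Condorcet winner whenever one exists.

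For this criterion, estimating every feedback distribution finds an $\varepsilon$-optimal arm with $O(K\varepsilon^{-2}\log(K/\delta))$ pulls. The MAB lower bound is $\Omega(K\varepsilon^{-2}\log(1/\delta))$ (Mannor and Tsitsiklis, 2004). For the MAB problem the smaller rate is attainable (Even-Dar et al., 2006). It is therefore also attainable for the Borda winner, which reduces to the MAB problem (Jamieson et al., 2015).

In this paper, we show that neither rate is correct for the maximin winner, and we give the rate up to absolute constants for all $L\ge13$. A fixed scale already forces the factor $\log\log\min\{K,1/\varepsilon\}$. A long scale adds a term of order $K\varepsilon^{-1}\log\min\{K,L\}$. In comparison, an agent that sees only duels needs $\Omega(K\min\{K,L\}/\varepsilon^2)$ of them.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 states the lower bounds, and Section 5 gives the matching algorithm and the regret rate. All proofs are in the appendices.

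## 2 Related Work

Two bodies of work are closest to ours. The first concerns winners in dueling bandits. Xu et al. (2019) give instance-dependent logarithmic regret bounds for the QDB problem. For their Condorcet regret, the worst-case rate $O(\sqrt{KT})$ is attainable even from duels (Saha and Gaillard, 2022). Saad et al. (2026) study exact identification of a Condorcet winner from duels.

An arm that loses to no other by more than $\varepsilon$ is called an $\varepsilon$-maximum. It can be found with $O(K\varepsilon^{-2}\log(1/\delta))$ duels under strong stochastic transitivity and a triangle inequality (Falahatgar et al., 2017). Under weak transitivity, $\Omega(K^2)$ duels can be necessary (Falahatgar et al., 2018).

QDB instances need not be strongly transitive. In Table 1, arm A beats B and C with probabilities $0.51$ and $0.6$. Pulling B thus costs only $0.01$ in Condorcet regret, yet B loses to C with probability $0.706$.

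*Table 1: An arm that nearly ties the Condorcet winner and loses heavily to another arm.*

| Grade | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Arm A | 0 | 0 | 1 | 0 | 0 |
| Arm B | 0.51 | 0 | 0 | 0.49 | 0 |
| Arm C | 0 | 0.6 | 0 | 0 | 0.4 |

The second body of work evaluates max–min expressions from noisy inputs. It includes game trees (Garivier et al., 2016; Huang et al., 2017), overlapping groups of arms (Wang and Scarlett, 2022) and noisy Boolean queries (Feige et al., 1994; Gu et al., 2025). There each input is a single number and the structure is known. Here each arm is an entire distribution and the structure must be learned. Our hard instances contain a problem with overlapping groups, but a fixed scale allows only a preference matrix of bounded rank, so the groups cannot be chosen freely.

We borrow several ideas. The use of lines was suggested by lower bounds for $\varepsilon$-nets (Komlós et al., 1992; Alon, 2012). Forcing the agent to pull bad arms in order to separate good ones is the mechanism of Theorem 4 in Xu et al. (2019). Our algorithm uses median elimination (Even-Dar et al., 2006), an optimal design argument in the style of Kiefer and Wolfowitz (1960), and stability under regularization (Bousquet and Elisseeff, 2002). The reciprocal probability in Lemma 8 resembles the one in the analysis of Thompson sampling by Agrawal and Goyal (2013).

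## 3 Problem Formulation

There are $K\ge2$ arms with unknown distributions $P_1,\dots,P_K$ on $[L]=\{1,\dots,L\}$, where $L\ge2$. Pulling arm $i$ returns an independent sample from $P_i$. For independent $X\sim P$ and $Y\sim Q$, let
$$\mu(P,Q)=\mathbb P[X>Y]+\tfrac12\mathbb P[X=Y].$$
The *score* and the *gap* of arm $i$ are
$$s_i=\min_{j\in[K]}\mu(P_i,P_j),\qquad \Delta_i=\max_k s_k-s_i.$$
An arm with gap zero is a *maximin winner*. Since $j=i$ is allowed, we have $s_i\le1/2$, with equality exactly when $i$ is a *Condorcet winner*. The Condorcet winner is *strict* if it beats every other arm with probability above $1/2$.

If a Condorcet winner $i^*$ exists, then $\Delta_i=\max_j\mu(P_j,P_i)-1/2$. The gap used by Xu et al. (2019) is the term $j=i^*$ of this maximum.

An algorithm has *budget* $N$ if it never makes more than $N$ pulls. It is *$(\varepsilon,\delta)$-correct* on an instance if it returns an arm of gap at most $\varepsilon$ with probability at least $1-\delta$. The regret of pulling arms $a_1,\dots,a_T$ is $R_T=\sum_t\Delta_{a_t}$. We write
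$$M_\varepsilon=\min\Big\{K,\binom{L+\lceil1/\varepsilon\rceil}{L}\Big\},\qquad \Psi=\frac K{\varepsilon^2}\log\frac{\log M_\varepsilon}{\delta}+\frac K\varepsilon\log\min\{K,L\}.$$
Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 4 Qualitative Dueling Bandit with the Condorcet Winner

In this section, we give lower bounds that hold under the assumption of Xu et al. (2019) that a Condorcet winner exists.

**Theorem 1.** *Let $L\ge13$, $\varepsilon\le1/50$ and $\delta\le1/4$. Every algorithm that is $(\varepsilon,\delta)$-correct on all instances with a strict Condorcet winner has budget at least $c\Psi$.*

Appendix B contains the proof. For a fixed $L\ge13$, the bound has order
$$\frac K{\varepsilon^2}\Big(\log\log\min\{K,1/\varepsilon\}+\log\frac1\delta\Big).$$
For $L\ge K$ and constant $\delta$, it has order $K\varepsilon^{-2}\log\log K+K\varepsilon^{-1}\log K$.

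In the main construction, the possible winners correspond to lines in the plane and their opponents to points. Each line contains $q$ points. Half of the points are secretly marked, and a line is beaten exactly when it contains a marked point. A typical unmarked point lies on $\Theta(q)$ lines that each have a single marked point.

To find a line with no mark, the agent must test a constant fraction of all points to error probability $q^{-1/2}$. The configuration has size $2^{O(q)}$, which gives the double logarithm. Incidence is the vanishing of a quadratic polynomial with six terms, which is why thirteen levels suffice.

A second construction gives the term $K\varepsilon^{-1}\log\min\{K,L\}$. It also measures the value of observing grades. Here a *duel* between $i$ and $j$ returns one Bernoulli variable with mean $\mu(P_i,P_j)$.

**Proposition 1.** *Let $\min\{K,L\}\ge80$ and $\varepsilon\le1/50$. An algorithm that observes only duels and is $(\varepsilon,1/4)$-correct on all QDB instances with a strict Condorcet winner needs a budget of at least $cK\min\{K,L\}/\varepsilon^2$ duels.*

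This is also proved in Appendix B. The bound applies even if the algorithm knows that the preferences come from grades.

## 5 Qualitative Dueling Bandit with the Maximin Winner

In this section, we match Theorem 1 without assuming a Condorcet winner. The main routine, *Maximin-Test*, looks for an arm in a set $I\subseteq[K]$ whose score is nearly $v$ or higher. For accuracy $\eta$ and a small absolute constant $c_0$, it uses
$$M=M_\eta,\quad \Lambda=\log\frac M\delta,\quad p=\frac{c_0\delta}{\Lambda^3},\quad B=\Big\lceil\frac{pK}M\Big\rceil,\quad u=v-2\eta.$$
Let $\|P-Q\|$ be the largest absolute difference between the distribution functions of $P$ and $Q$. The routine maintains a set of known distributions, called *proxies*, and uses three operations.

- To *read* an arm is to form its empirical distribution from $\lceil\log(2/p)/(2\eta^2)\rceil$ new pulls.
- *Eval* estimates the minima of given functions over a set of arms to accuracy $\eta$ (Lemma 3). A call with error probability $p^2/(5M)$ is called *precise*.
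- To *retire* a batch of arms at threshold $t$ is to call Eval precisely on it with the functions $\mu(a,\cdot)$ of all remaining proxies $a$, and to delete every proxy whose value is below $t$. No arm is retired twice.

**Algorithm 1: Maximin-Test$(I,v,\eta,\delta)$**

1. Read each arm of $I$ and round its distribution function down to multiples of $1/\lceil1/\eta\rceil$. The distinct results are the proxies. For each proxy $a$, call Eval with error probability $p$ and the function $\|\cdot-a\|$ on the arms that produced $a$. Let $o(a)$ be the returned arm. Delete $a$ if the value exceeds $3\eta$.
2. Read every arm $j\in[K]$ to obtain $\hat P_j$. Say that $j$ *accuses* $a$ if $\mu(a,\hat P_j)<u-3\eta$. For each remaining proxy $a$ in turn, if it has an unretired accuser:
   - Read its first unretired accuser again, obtaining $\hat P'$. Delete $a$ if $\mu(a,\hat P')<u-\eta$.
   - Otherwise, retire its unretired accusers in order, $B$ at a time, at threshold $u-\eta$, until $a$ is deleted or none is left.
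3. Compute an ordering of the arms for each remaining proxy, by Lemma 9 with $t=u-5\eta$.
4. Repeat Step 2 with new reads.
5. While a proxy remains, choose one, $a$, and examine it:
   - Call Eval precisely on $\{o(a)\}$ with $\|\cdot-a\|$. Delete $a$ if the value exceeds $5\eta$.
   - Otherwise, go through the first $\lfloor K/\Lambda\rfloor$ arms in the ordering of $a$. Retire the unretired ones, $B$ at a time, at threshold $u-7\eta$, stopping if $a$ is deleted. If $a$ survives, return $o(a)$.
6. Return "none".

The last batch of a loop may have fewer than $B$ arms. The routine aborts and returns "none" if the total size of its precise calls would exceed $7K/\Lambda+1$.

The routine can afford only $O(1)$ reads per arm on average, so some strong opponents escape notice. Step 3 orders the arms so that these opponents are found early in Step 5. A search over $v$ then gives the following bound.

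**Theorem 2.** *For all $K,L\ge2$, $\varepsilon\le1$ and $\delta\le1/4$, there is an algorithm with budget $C\Psi$ that is $(\varepsilon,\delta)$-correct on every instance.*

Appendix C contains the proof. For $L\ge13$, the promise of a Condorcet winner therefore saves at most a constant factor. The same is true for regret.

**Theorem 3.** *There is an absolute constant $K_0$ such that, for $K\ge K_0$, $L\ge13$ and a known horizon $T\ge K^2$,*
$$\inf_{\mathrm{algorithms}}\ \sup_{\mathrm{instances}}\mathbb E[R_T]=\Theta\big((K\log\log K)^{1/3}T^{2/3}\big),$$
*with absolute constants. This also holds if the supremum is restricted to instances with a strict Condorcet winner.*

Appendix D contains the proof. In particular, the $\sqrt{KT}$ rate available for the Condorcet regret cannot be extended to the loss against the worst opponent.

## 6 Conclusions

We determined the worst-case cost of strengthening the Condorcet guarantee in the QDB problem to a guarantee against all opponents. Qualitative feedback keeps the sample complexity nearly linear in $K$. An extra double logarithm is nevertheless unavoidable, even on a fixed scale.

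We did not optimize constants or running time. For $L\le12$ our upper bounds remain valid, but we do not know the smallest scale on which the double logarithm appears. The five-level case is of particular interest.

## Appendix A: Preliminaries

If $F$ is the distribution function of $Q$, then $\mu(P,Q)=\frac12\mathbb E_{X\sim P}[F(X)+F(X-1)]$. Also $\mu(P,Q)=1-\mu(Q,P)$. Hence $\mu$ is 1-Lipschitz for $\|\cdot\|$ in each argument. We write $\mathbf e_k$ for the point mass at $k$, and $\mathrm{kl}$ for the divergence between Bernoulli distributions.

**Lemma 1** (Massart, 1990). *The empirical distribution $\hat P$ of $n$ independent samples from a distribution $P$ on the real line satisfies $\mathbb P[\|\hat P-P\|>\eta]\le2e^{-2n\eta^2}$.*

**Lemma 2** (see Kaufmann et al., 2016, Lemma 1 and its proof). *Let $\mathbb P,\mathbb P'$ be the laws of the run of an algorithm with finite budget on instances $(P_j),(P'_j)$. Let $N_j$ count the pulls of arm $j$. For every event $E$ determined by the run,*
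$$\mathrm{kl}(\mathbb P[E],\mathbb P'[E])\le\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_j\mathbb E[N_j]\,\mathrm{KL}(P_j\|P'_j).$$

The next lemma extends median elimination to several functions at once.

**Lemma 3** (Eval). *Let $J$ be a set of arms, and let at most $M$ functions of a distribution be given, each 1-Lipschitz for $\|\cdot\|$. Let $\eta\le1$ and $\gamma\le1/2$. With $C|J|\eta^{-2}\log(M/\gamma)$ pulls, one can return an arm $j_\phi\in J$ and a value $\hat\phi$ for each function $\phi$. With probability at least $1-\gamma$, all of them satisfy*
$$\Big|\hat\phi-\min_{j\in J}\phi(P_j)\Big|\le\eta,\qquad|\hat\phi-\phi(P_{j_\phi})|\le\eta.$$

*Proof.* Put $J_1=J$, $\eta_r=(\eta/10)(4/5)^{r-1}$ and $\gamma_r=\gamma2^{-r}/(5M)$. In round $r$, estimate each arm of $J_r$ from new pulls, to accuracy $\eta_r$ with error probability $\gamma_r$. If $|J_r|<2M$, return the empirical minimizers and minima. Otherwise let $k=\lfloor|J_r|/(2M)\rfloor\ge|J_r|/(4M)$, and let $J_{r+1}$ consist of the $k$ empirically lowest arms of each function.

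Consider a round that is not the last. By Markov's inequality and a union bound, with probability at least $1-5M\gamma_r$, fewer than $k$ estimates are inaccurate and a fixed true minimizer of each function is estimated accurately. For each $\phi$, either that minimizer is kept, or an accurately estimated arm with no larger empirical value is kept. So each minimum rises by at most $2\eta_r$.

In the last round, all estimates are accurate with probability at least $1-2M\gamma_r$. The guarantee follows from $2\sum_r\eta_r=\eta$. The cost follows from Lemma 1, $|J_r|\le2^{1-r}|J|$ and $\frac12(5/4)^2<1$. ∎

## Appendix B: Proof of Theorem 1

We first explain why ties can be allowed. In every instance below that has a Condorcet winner, all positive gaps exceed $\varepsilon$, and no arm is a point mass at the top level. Replacing one winner $P$ by $(1-\zeta)P+\zeta\mathbf e_{\rm top}$ makes it a strict Condorcet winner. As $\zeta\to0$, the gaps and the law of any run with finite budget converge to those of the original instance. Correctness and regret guarantees therefore pass to our instances.

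### B.1 Finding an unmarked line

Let $q$ be a large integer, $D=2^{q-6}$ and $V=[q]\times[2qD]$. Let $\mathcal L$ consist of the *lines*
$$\{(x,ax+d):x\in[q]\},\qquad a\in[D],\ d\in[qD].$$
Then $|V|=2q^2D$ and $|\mathcal L|=qD^2$. Each line has $q$ points of $V$, each point is on at most $D$ lines, and two lines share at most one point.

Each point $z$ carries $b$ arms and two known distributions, which satisfy $W_z/2\le W'_z\le2W_z$ and $\mathrm{KL}(W_z\|W'_z)\le\kappa$. If $z$ is unmarked, all its arms have law $W_z$. If it is marked, one of its arms, chosen uniformly and independently, has law $W'_z$ instead.

In the input $(\mathcal F,Y)$, the algorithm is told a set $\mathcal F\subseteq\mathcal L$, and $Y$ is the hidden set of marked points. The algorithm outputs a line $\hat\ell$. Let $\mathcal F(Y)$ be the set of lines that meet $Y$. We use two random inputs.

- *Null:* $Z\subseteq V$ is uniform, and the input is $(\mathcal F(Z),Z)$.
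- *Planted:* $\ell\in\mathcal L$ and $Y\subseteq V\setminus\ell$ are uniform, and the input is $(\mathcal F(Y)\cup\{\ell\},Y)$.

**Lemma 4.** *Let $q$ exceed an absolute constant. If an algorithm with finite budget outputs $\ell$ with probability at least $3/8$ on the planted input, then it makes at least $cb|V|\kappa^{-1}\log q$ pulls in expectation on the null input.*

*Proof.* For each arm at $z$, take the likelihood ratio of $W'_z$ to $W_z$ on its observations up to time $t$. Let $\rho_z(t)$ be the average of these $b$ ratios. For $z\notin Y$, this is the likelihood ratio of the observed history under $(\mathcal F,Y\cup\{z\})$ to that under $(\mathcal F,Y)$. It changes only when an arm at $z$ is pulled, and then by a factor in $[1/2,2]$.

Let $\tau_z$ be the first time that $\rho_z\le q^{-1/2}$, with $\tau_z=\infty$ if this never happens. Write $\mathbb P_Z$ and $\mathbb P_Z^{-z}$ for the laws of the run on $(\mathcal F(Z),Z)$ and $(\mathcal F(Z),Z\setminus\{z\})$.

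*Step 1: Comparing the two inputs.* On the planted input, choose a uniform ordered pair $(z,w)$ of distinct points of $\ell$, independently of $Y$ and the run. Let $E$ be the event that every other line through $z$ meets $Y$. Each such line has $q-1$ points outside $\ell$, so $\mathbb P[E^c]\le D2^{1-q}=1/32$.

On $E$, the planted input equals $(\mathcal F(Z),Z\setminus\{z\})$ for $Z=Y\cup\{z\}$. Each triple $(\ell,Y,z)$ has probability $2^{q-|V|}/(q|\mathcal L|)=2^{-|V|}\cdot128/|V|$. Hence, for every nonnegative function $\phi$,
$$\mathbb E_{\rm planted}\big[\mathbf 1_E\,\phi(\ell,z,Y\cup\{z\})\big]\le\frac{128}{|V|}\,\mathbb E_{\rm null}\sum_{(\ell,z):\,\ell\cap Z=\{z\}}\phi(\ell,z,Z).\tag{1}$$

*Step 2: Points of the planted line are tested.* A change of measure gives
$$\mathbb P_Z^{-z}[\hat\ell=\ell,\ \tau_z=\infty]\le\sqrt q\,\mathbb P_Z[\hat\ell=\ell].$$
Each line occurs at most once in the sum in (1). So on the planted input, for large $q$,
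$$\mathbb P[\tau_z<\infty]\ge\frac38-\frac1{32}-\frac{128\sqrt q}{|V|}\ge\frac13.$$
Finite values of $\tau_z$ and $\tau_w$ cannot coincide. By symmetry $\mathbb P[\tau_w<\tau_z]\ge1/6$, and so $\mathbb P[E,\ \tau_w<\tau_z]\ge1/8$.

For $w\notin Z$, let $T_w$ be the set of points $z$ such that some line through $w$ meets $Z$ exactly in $\{z\}$. That line is determined by $z$ and $w$. Put $T_w=\emptyset$ for $w\in Z$, and $m=(q-1)/32$. From now on $w$ is uniform on $V$ and $Z$ follows the null law. Inequality (1) gives
$$\frac18\le\frac4m\,\mathbb E_{Z,w}\sum_{z\in T_w}\mathbb P_Z^{-z}[\tau_w<\tau_z].\tag{2}$$

*Step 3: Many unmarked points are tested.* Fix $Z$ and $w\notin Z$. Under $\mathbb P_Z$, the processes $1/\rho_z(t\wedge\tau_z)$ for $z\in T_w$ are martingales for the observed history. They have mean one and are bounded by $2\sqrt q$. No two of them change in the same round, so the product of any two is also a martingale.

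Let $X_z$ be their values at $\tau_w$, or at the end of the run if $\tau_w=\infty$. Then $\mathbb E[X_zX_{z'}]=1$ for $z\ne z'$, and $\mathbb E[X_z^2]\le2\sqrt q$. A change of measure and the Cauchy–Schwarz inequality give
$$\sum_{z\in T_w}\mathbb P_Z^{-z}[\tau_w<\tau_z]\le\mathbb E\Big[\mathbf 1\{\tau_w<\infty\}\sum_{z\in T_w}X_z\Big]\le\sqrt{\big(|T_w|^2+2\sqrt q\,|T_w|\big)\,\mathbb P_Z[\tau_w<\infty]}.$$

The lines through $w$ are otherwise disjoint. So given $w$ and the event $w\notin Z$, the size $|T_w|$ is binomial with mean at most $D(q-1)2^{1-q}=m$. Thus
$$\mathbb E\big[|T_w|^2+2\sqrt q\,|T_w|\big]\le m^2+m+2m\sqrt q\le2m^2$$
for large $q$. Applying Cauchy–Schwarz to (2), we obtain
$$\mathbb P_{\rm null}[w\notin Z,\ \tau_w<\infty]\ge2^{-11}.\tag{3}$$

*Step 4: Each test is expensive.* Fix $Z$ and $w\notin Z$ again. Let $N_w$ count the pulls at $w$, and let $\rho$ be the value of $\rho_w$ at $\tau_w$, or at the end of the run if $\tau_w=\infty$. Convexity of $-\log$ and Wald's identity give $\mathbb E[-\log\rho]\le\kappa\,\mathbb E[N_w]/b$. Since $\mathbb E\rho=1$ and $x-1-\log x\ge0$,
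$$\frac\kappa b\,\mathbb E[N_w]\ge\mathbb E[\rho-1-\log\rho]\ge\Big(\frac12\log q-1\Big)\mathbb P_Z[\tau_w<\infty].$$
Summing over $w\notin Z$ and using (3) proves the lemma. ∎

### B.2 Realization by grades

**Lemma 5.** *Let $r\ge1$, $\sigma=1/(8000r^3)$ and $0<\theta\le\sigma$. For $u\in[0,1]^r$ and $v=(v_0,\dots,v_r)\in[-1,1]^{r+1}$, put $A(u,v)=v_0+\sum_{k=1}^ru_kv_k$. On $2r+3$ levels there are distributions $C_u$, $W_v$, $W'_v$ and $S$ such that:*

1. *$\mu(C_u,C_{u'})=\frac12$, $\ \mu(C_u,W_v)=\frac12+\sigma A(u,v)$, and $\mu(C_u,W'_v)=\mu(C_u,W_v)-\theta$.*
2. *$\mu(C_u,S)$, $\mu(S,W_v)$ and $\mu(S,W'_v)$ are at least $\frac12+\frac1{30}$.*
3. *$W_v/2\le W'_v\le2W_v$ and $\mathrm{KL}(W_v\|W'_v)\le5\theta^2$.*

*Proof.* Label the levels $-r-1,\dots,r+1$. The bilinear form $\omega(x,y)=\frac12\sum_{k,l}\mathrm{sgn}(k-l)x_ky_l$ equals $\mu-\frac12$ on distributions. It vanishes when both arguments are symmetric about zero. For $k\in[r]$, define the following vectors of total mass zero:
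$$\mathbf f_k=\mathbf e_k+\mathbf e_{-k}-2\mathbf e_0,\qquad\mathbf h=\mathbf e_{-r-1}-\mathbf e_{r+1},$$
$$\mathbf g_k=2\mathbf e_k+4\sum_{l=k+1}^r(-1)^{l-k}\mathbf e_l+2(-1)^{r+1-k}\mathbf e_{r+1}.$$
For $y$ supported on the positive levels, $\omega(\mathbf f_k,y)=\sum_{l<k}y_l+y_k/2$. Hence $\omega(\mathbf f_k,\mathbf g_{k'})=\mathbf 1\{k=k'\}$. Also $\omega(\mathbf e_0,\mathbf g_k)=0$.

Let $\bar W$ have mass $0.45$ at each of $\pm(r+1)$ and mass $1/(20r)$ at each of $\pm1,\dots,\pm r$. Set
$$C_u=\mathbf e_0+\frac1{100r}\sum_{k=1}^ru_k\mathbf f_k,\qquad W_v=\bar W+\frac1{80r^2}\sum_{k=1}^rv_k\mathbf g_k+\sigma v_0\mathbf h,$$
$$W'_v=W_v-\theta\mathbf h,\qquad S=0.55\,\mathbf e_{-1}+0.45\,\mathbf e_{r+1}.$$
The masses of $\bar W$ at levels $1,\dots,r$ change by at most $1/(20r)$. The masses of $W_v$ and $W'_v$ at $\pm(r+1)$ lie in $[0.42,0.48]$, and $C_u$ has mass at least $0.98$ at zero. So all these vectors are distributions.

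Part 1 follows from bilinearity and $\omega(C_u,\mathbf h)=1$. In part 2, the first quantity is at least $0.98\cdot0.55$, and the other two are at least $0.55\cdot0.42+0.45\cdot0.76$. Part 3 follows from $\mathrm{KL}\le\chi^2\le2\theta^2/0.42$. ∎

**Lemma 6.** *Let $q$ be as in Lemma 4 and $K\ge2^{Cq}$. Suppose that either*

*(a) $L\ge13$ and $0<\theta\le2^{-Cq}$, or*

*(b) $L\ge Cq^3$ and $0<\theta\le1/(Cq^9)$.*

*There is a family of instances, each having a Condorcet winner and no gap in $(0,\theta)$, with the following property. Suppose that an algorithm with finite budget returns a winner with probability at least $3/4$ on each of them. Then on one of them it pulls arms of gap at least $1/30$ at least $cK\theta^{-2}\log q$ times in expectation.*

*Proof.* Take the configuration of Section B.1 and a second copy translated by $(0,2qD)$. Lines of one copy avoid the points of the other. Put $H=4qD<2^{2q}$. For every point $(x,y)$ and line $(a,d)$, the numbers $x,y,a,d$ and $|y-ax-d|$ are at most $H$.

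We assign vectors $u$ to lines and $v$ to points so that $A(u,v)=0$ for incident pairs and $\sigma A(u,v)\ge\theta$ for all other pairs. In case (a), take $r=5$, which gives thirteen levels, and
$$u=\frac{(a,\,d,\,a^2,\,ad,\,d^2)}{H^2},\qquad v_0=\frac{y^2}{2H^4},\qquad(v_1,\dots,v_5)=\frac{(-2xy,\,-2y,\,x^2,\,2x,\,1)}{2H^2}.$$
Then $A(u,v)=(y-ax-d)^2/(2H^4)$, as required.

In case (b), index the coordinates by triples $(k,x',y')$ with $k\in[2q]$ and $x',y'\in\mathbb Z_k$, so that $r\le8q^3$. With congruences taken modulo $k$, put $v_0=0$ and
$$u_{k,x',y'}=\mathbf 1\{y'\not\equiv ax'+d\},\qquad v_{k,x',y'}=\mathbf 1\{(x,y)\equiv(x',y')\}.$$
Then $A(u,v)$ counts the $k\in[2q]$ that do not divide $y-ax-d$. We have $\mathrm{lcm}(1,\dots,n)\ge2^n$ for $n\ge7$ (Nair, 1982). So this count is zero exactly for incident pairs.

Now apply Lemma 5. Give each point $b=\lfloor K/(4|V|)\rfloor$ arms, with the pair of laws $W_v,W'_v$. Give each line one arm, with law $C_u$ if the line belongs to the set $\mathcal F$ of its copy, and law $S$ otherwise. All remaining arms have law $S$. Since $K\ge2^{Cq}$, at least one arm remains and $b|V|\ge K/8$.

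Our family consists of the instances in which one copy has a planted input and the other has a planted or null input. A line in $\mathcal F$ has score $1/2$ if it has no marked point, and score $1/2-\theta$ otherwise. All other arms have score at most $1/2-1/30$. So the winners are exactly the planted lines, and they are Condorcet winners.

Plant both copies independently. For one of the copies, the algorithm returns its planted line with probability at least $3/8$. Simulate the other copy from the planted law, and also simulate all arms with laws $C_u$ or $S$. This yields an algorithm to which Lemma 4 applies with $\kappa=5\theta^2$. On a null input, the simulated instance is still in our family. The lemma follows by averaging. ∎

### B.3 The effect of a long scale

**Lemma 7.** *If $\min\{K,L\}\ge80$, every algorithm as in Theorem 1 has budget $N\ge cK\varepsilon^{-1}\log\min\{K,L\}$.*

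*Proof.* Put $m=\lfloor\min\{K,L\}/10\rfloor\ge8$ and $\theta=2\varepsilon$. For $i\in[m]$, let $C_i$ be uniform on $\{\pm2i,\pm(4m+2-2i)\}$. For $0\le k\le m$, let $G_k$ be uniform on $\{2k+1,4m+3-2k\}$. Comparing the eight pairs of values gives $\mu(C_i,G_k)=(2-\mathbf 1\{i=k\})/8$. Define
$$W_k=\tfrac13\mathbf e_{-4m-2}+\big(\tfrac23-8\theta\big)G_0+8\theta\,G_k,\qquad S=\tfrac35\mathbf e_{-4m-1}+\tfrac25\mathbf e_{4m+4}.$$
These distributions use $6m+5\le L$ levels. The $C_i$ are symmetric about $0$ and the $G_k$ about $2m+2$. Therefore
$$\mu(C_i,C_{i'})=\mu(W_k,W_{k'})=\tfrac12,\quad\mu(C_i,W_k)=\tfrac12-\theta\mathbf 1\{i=k\},\quad\mu(C_i,S)=\mu(S,W_k)=\tfrac35.\tag{4}$$
Moreover, $\mathrm{KL}(W_0\|W_k)=-\frac23\log(1-12\theta)\le16\theta$ for $k\ge1$.

Under $\mathbb P_0$, the first $m+1$ arms have laws $C_1,\dots,C_m,S$. The laws $W_1,\dots,W_m$ occupy distinct uniformly random positions among the other arms, and the rest have law $W_0$. Under $\mathbb P_i$, we replace $W_i$ by $W_0$. Then arm $i$ is the Condorcet winner, and all other gaps are at least $\theta$.

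Given the positions of the other $W_k$, the replaced position is uniform on $K-2m\ge K/2$ arms and does not affect the run under $\mathbb P_i$. Convexity of the divergence and Lemma 2 give $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le32\theta N/K$.

Some $i\in[m]$ is returned with probability at most $1/m$ under $\mathbb P_0$. It is returned with probability at least $3/4$ under $\mathbb P_i$. Thus $32\theta N/K\ge\mathrm{kl}(3/4,1/m)\ge\frac34\log m-\log2$. ∎

*Proof of Theorem 1.* We first recall the standard bound. On two levels, if arm $i$ has mass $p_i$ at the upper level, then $\Delta_i=(\max_kp_k-p_i)/2$. Take $p_1=\frac12+3\varepsilon$ and $p_i=\frac12$ for $i\ne1$. Compare this with the instance in which one $p_i$ is raised to $\frac12+6\varepsilon$. Lemma 2 gives $\mathbb E[N_i]\ge c\varepsilon^{-2}\,\mathrm{kl}(1-\delta,\delta)$ for each $i\ne1$. Hence the budget satisfies
$$N\ge cK\varepsilon^{-2}\log(1/\delta).\tag{5}$$

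This settles $K=2$, so let $K\ge3$. Put $g=\lceil1/\varepsilon\rceil$ and
$$x=\log\min\{K,L+1\},\qquad y=\log\min\{K,g+1\},\qquad z=\min\{\log K,L,g\}.$$
Apply Lemma 6 with $\theta=2\varepsilon$, using $q=\lfloor cy\rfloor$ in case (a) and $q=\lfloor cz^{1/9}\rfloor$ in case (b). Together with Lemma 7, this gives
$$N\ge cK\varepsilon^{-2}\max\{\log y,\ \log z,\ \varepsilon x\}.\tag{6}$$
If one of $x,y,z$ is too small for the relevant lemma, it is bounded by an absolute constant, and (5) supplies that term.

Since $\binom{L+g}L\le(\max\{L,g\}+1)^{\min\{L,g\}}$, we have $\log M_\varepsilon\le z\max\{x,y\}$. If $x\le g$ then $x\le z$, and if $x>g$ then $z=g$. In both cases $\log x\le\log z+x/g$. Therefore
$$\log\log M_\varepsilon\le2\log z+\log y+\varepsilon x,$$
and (5) and (6) give $N\ge c\Psi$. ∎

*Proof of Proposition 1.* Use the instances of Lemma 7, and let $N$ be the budget. By (4), the only duel whose law differs between $\mathbb P_i$ and $\mathbb P_0$ is that of arm $i$ against the replaced position. Its divergence is at most $4\theta^2$.

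Let $N_i$ count the duels between arm $i$ and the last $K-m-1$ arms. Let $E_i$ be the event that $i$ is returned or $N_i>8N/m$. Since $\sum_iN_i\le N$, some $i\in[m]$ has $\mathbb P_0[E_i]\le1/m+1/8\le1/4$. On the other hand, $\mathbb P_i[E_i]\ge3/4$.

Stop the run when it requests a duel that would make $N_i$ exceed $8N/m$. The stopped run determines $E_i$. As in Lemma 7, its divergence is at most $4\theta^2(8N/m)/(K/2)$. This must be at least $\mathrm{kl}(3/4,1/4)$, so $N\ge cKm/\varepsilon^2$. ∎

## Appendix C: Proof of Theorem 2

We first construct a randomized estimate that gives some weight to the truth even when the sample is misleading.

**Lemma 8.** *Let $\eta\le1$. From $C(\eta^{-2}+\eta^{-1}\log L)$ samples of an unknown distribution $P$ on $[L]$, one can compute a finitely supported law $\Pi$ on distributions such that*
$$\mathbb E\Big[\frac1{\Pi\{Q:\|Q-P\|\le\eta\}}\Big]\le4.$$

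*Proof.* Let $g$ be the least power of two that is at least $6/\eta$. Put $G=2g$, $b=\lceil C_1(g+\log L)\rceil$ and $n=Gb$, for a large constant $C_1$. Represent the $n$ samples as $X_t=F^{-1}(U_t)$, where $F^{-1}$ is the quantile function of $P$ and the $U_t$ are independent and uniform on $[0,1]$. Let $V_s=U_{(sb)}$ for $s\in[G]$, and $V_0=0$. We observe $X_{(sb)}=F^{-1}(V_s)$ but not $V_s$. Call $w\in\mathbb R^G$ a *fit* if $|w_s-V_s|\le2/g$ for all $s$.

*Lists of possible fits.* For $m=1,2,4,\dots,G$, divide $[G]$ into $m$ consecutive blocks of equal length. List $m$ contains the vectors with $w_s=s/G+k_r/g$ on block $r$, where the $k_r$ are integers, $k_1=0$ and $|k_{r+1}-k_r|\le1$. A last list, indexed by $m=2G$, contains all nondecreasing vectors with entries in $\{0,1/g,\dots,1\}$. Every list $m$ has at most $3^{m-1}$ members, and the last always contains a fit. Let $m^*$ be the smallest index of a list that contains a fit.

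Fix $m\le G$ and put $E_s=V_s-s/G$. Suppose that $|E_s-E_{s_0}|\le1/g$ throughout each block, where $s_0$ is the index just before that block. Then $k_r=\lfloor gE_{s_0}\rfloor$ gives a fit. Uniform spacings are exchangeable, so each block violates this condition with probability at most $\mathbb P[\max_{t\le n/m}|U_{(t)}-t/n|>1/g]$.

On this event, the empirical distribution function of the $U_t$ has error above $1/g$ somewhere in $[0,x_0]$, where $x_0=\min\{1,3/m\}$. Let $n'$ count the $U_t$ in this interval. By Bernstein's inequality, $|n'-nx_0|\le n/(2g)$ except with probability $2e^{-nm/(32g^2)}$. In that case $n'\le4n/m$. Given such an $n'$, Lemma 1 shows that the counts in all intervals $[0,x]$ with $x\le x_0$ are within $n/(2g)$ of $n'x/x_0$, except with probability $2e^{-nm/(8g^2)}$. Since $n/g^2\ge2C_1$, we obtain
$$\mathbb P[m^*>m]\le4me^{-C_1m/16}.$$
For $\Gamma=2m^*3^{m^*-1}$ and large $C_1$, it follows that
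$$\mathbb E[\Gamma^2]\le4+\sum_{m\ge1}(4m9^m)^2\cdot4me^{-C_1m/16}\le8.$$

*Definition of $\Pi$.* Choose a list, giving list $m$ probability at least $1/(2m)$, and choose $w$ uniformly from it. For each $k\in[g]$, let $\xi_k=X_{(sb)}$ for the first $s$ with $|w_s-k/g|\le3/g$. If there is no such $s$, guess $\xi_k$ uniformly from $[L]$. Given the sample, $\Pi$ is the law of $Q=\frac1g\sum_k\mathbf e_{\xi_k}$.

Suppose that $w$ is a fit and every guessed $\xi_k$ equals $F^{-1}(k/g)$. Then $\xi_k=F^{-1}(v_k)$ with $|v_k-k/g|\le5/g$ for all $k$. The distribution function of $Q$ at $x$ is $\frac1g|\{k:v_k\le F(x)\}|$, so $\|Q-P\|\le6/g\le\eta$.

When $w$ is a fit, a guess at $k$ is needed only if the cell $((k-1)/g,k/g]$ contains no $V_s$. Such a cell has fewer than $b$ of the $U_t$. Let $J$ be the number of cells with fewer than $b$ points. We have shown that the reciprocal in the lemma is at most $\Gamma L^J$.

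Each cell has expected count $2b$. By the Chernoff bound for their union, $j$ given cells all have fewer than $b$ points with probability at most $e^{-jb/4}$. Hence $\mathbb E[L^{2J}]\le(1+L^2e^{-b/4})^g\le2$. Cauchy–Schwarz gives $\mathbb E[\Gamma L^J]\le4$. ∎

The next lemma turns these estimates into the orderings of Step 3.

**Lemma 9.** *Let $2\le M\le K$. Let $\mathcal A$ be a set of at most $M$ known distributions, each with at most $\lceil1/\eta\rceil$ atoms, and let $t\in\mathbb R$. With $CK(\eta^{-2}+\eta^{-1}\log\min\{K,L\})$ pulls, one can order the arms for each $a\in\mathcal A$ so that the following holds.*

*Let $r_j$ be the largest position of arm $j$ in the ordering of any $a$ with $\mu(a,P_j)<t-\eta$, and let $r_j=0$ if there is no such $a$. If every $a\in\mathcal A$ has at most $h$ arms $j$ with $\mu(a,P_j)<t+\eta$, then*
$$\mathbb E\sum_jr_j\le16K(1+\log M)\big(h+\log(M+1)\big).$$

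*Proof.* Assume $\mathcal A\ne\emptyset$. Merge each maximal run of levels that contains no atom of any $a\in\mathcal A$. This preserves all values $\mu(a,P_j)$ and leaves at most $\min\{L,2K\lceil1/\eta\rceil+1\}$ levels. Apply Lemma 8 to each arm on this scale, which fits within the stated cost. Let $\Pi_j$ be the resulting laws and $Y_j=1/\Pi_j\{Q:\|Q-P_j\|\le\eta\}$.

Define $U(Q)=\{a:\mu(a,Q)<t\}$ and $U_j=\{a:\mu(a,P_j)<t+\eta\}$. Let $\pi$ be the probability vector on $\mathcal A$ that maximizes the strictly concave function
$$\Phi(\pi)=-\sum_a\pi_a\log\pi_a+\frac1K\sum_j\mathbb E_{Q\sim\Pi_j}\log\big(1+M\pi(U(Q))\big).$$
For each $a$, order the arms by decreasing value of
$$\psi_j(a)=\mathbb E_{Q\sim\Pi_j}\frac{\mathbf 1\{a\in U(Q)\}}{\pi(U(Q))+1/M}.$$

The entropy term makes every $\pi_a$ positive. By optimality, $-\log\pi_a+\frac1K\sum_j\psi_j(a)$ does not depend on $a$. Its average under $\pi$ is at most $\log M+1$. So $\sum_j\psi_j(a)\le K(1+\log M)$, and the position of $j$ in the ordering of $a$ is at most $K(1+\log M)/\psi_j(a)$.

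If $\mu(a,P_j)<t-\eta$ and $\|Q-P_j\|\le\eta$, then $a\in U(Q)\subseteq U_j$. Therefore
$$r_j\le K(1+\log M)\,Y_j\,\big(\pi(U_j)+1/M\big).\tag{7}$$

The variables $Y_j$ and $\pi$ are dependent. Replace the sample of arm $j$ by an independent one, and let $\Phi'$ and $\pi'$ be the new objective and maximizer. Then $|\Phi-\Phi'|\le\log(M+1)/K$ everywhere. The Bregman divergence of negative entropy is the KL divergence, and the other terms of $\Phi$ are concave. Thus optimality of $\pi$ and $\pi'$ gives
$$\mathrm{KL}(\pi'\|\pi)\le\Phi(\pi)-\Phi(\pi')\le\frac{2\log(M+1)}K.$$
Since $(\sqrt{\pi(U_j)}-\sqrt{\pi'(U_j)})^2\le\mathrm{KL}(\pi'\|\pi)$, we get $\pi(U_j)\le2\pi'(U_j)+4\log(M+1)/K$. The vector $\pi'$ is independent of $Y_j$ and has the same law as $\pi$. By Lemma 8,
$$\mathbb E\big[Y_j(\pi(U_j)+1/M)\big]\le8\,\mathbb E[\pi(U_j)]+\frac{16\log(M+1)}K+\frac4M.$$

By assumption, $\sum_j\pi(U_j)\le h$, and at most $\min\{K,Mh\}$ of the sets $U_j$ are nonempty. If $U_j$ is empty then $r_j=0$. Summing (7) over the remaining arms proves the lemma. ∎

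**Lemma 10.** *Let $\eta\le1$ and $\delta\le1/4$. Maximin-Test has budget $C\Psi$, with $\eta$ in place of $\varepsilon$. With probability at least $1-\delta$, both of the following hold:*

- *If $\max_{i\in I}s_i\ge v$, it returns an arm.*
- *Any returned arm belongs to $I$ and has score at least $v-16\eta$.*

*Proof.* There are at most $M\le K$ proxies. The reads and Step 1 cost $O(K\eta^{-2}\log(1/p))$ pulls, and $\log(1/p)=O(\log((\log M)/\delta))$. A precise call costs $O(\Lambda/\eta^2)$ pulls per arm. By the abort rule, all precise calls together cost $O((K+\Lambda)/\eta^2)$. Adding the cost in Lemma 9 gives the budget.

We now analyze the routine without the abort rule. There are at most $K/B\le M/p$ full batches, $3M$ smaller batches and $M$ checks of an arm $o(a)$ in Step 5. So all precise calls are correct with probability at least $1-p$. The deterministic claims below refer to this event. Call a read *wrong* if its error exceeds $\eta$. Given the past, this has probability at most $p$.

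*A good proxy survives.* Call $a$ *false* if it survives Step 1 and $\|P_{o(a)}-a\|>4\eta$. The number $X$ of false proxies has mean at most $pK$. Only false proxies fail the check in Step 5, and a proxy that passes has $\|P_{o(a)}-a\|\le6\eta$.

Suppose that $s_i\ge v$ for some $i\in I$, and fix such an $i$. With probability at least $1-2p$, its proxy $a^*$ is within $2\eta$ of $P_i$, survives Step 1 and is not false. Then $\mu(a^*,P_j)\ge u$ for all $j$, so no retirement deletes $a^*$. It can be deleted only by a wrong second read made for it in Step 2 or Step 4. The routine therefore returns an arm, except with probability $O(p)$.

*Steps 2 and 4.* In either step, let $\mathcal D$ be the set of arms whose first read is wrong, and let $X'$ count the wrong second reads. An accuser $j\notin\mathcal D$ of $a$ has $\mu(a,P_j)<u-2\eta$. So $a$ is deleted if $j$ is retired at threshold $u-\eta$, or if $j$ is correctly read again for $a$. Conversely, every $j\notin\mathcal D$ with $\mu(a,P_j)<u-4\eta$ is an accuser. Hence every proxy $a$ that survives the step satisfies
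$$\{j:\mu(a,P_j)<u-4\eta\}\subseteq\mathcal D.\tag{8}$$

A proxy starts retiring arms only if its second read is wrong or its first accuser is in $\mathcal D$. That accuser is then retired, so at most $|\mathcal D|+X'$ proxies start. For each of them, all batches but the last lie in $\mathcal D$. The step thus retires at most $2|\mathcal D|+X'+M(B-1)$ arms. This quantity has mean at most $4pK$, so it exceeds $K/\Lambda$ with probability at most $4p\Lambda$.

*Step 3.* Given Step 1, the first reads in Step 2 are independent. By (8), a proxy for which the set in (8) has more than $\Lambda$ arms survives Step 2 with probability at most $p^\Lambda$. So except with probability $Mp^\Lambda\le ec_0\delta$, Lemma 9 applies with $h=\Lambda$ and gives $\mathbb E\sum_jr_j\le CK\Lambda^2$.

Let $\mathcal D_4$ be the set $\mathcal D$ of Step 4, and $\Sigma=\sum_{j\in\mathcal D_4}r_j$. The reads of Step 4 are new, so in this case $\Sigma$ has conditional mean at most $CpK\Lambda^2$. By Markov's inequality, $\Sigma\le K/\Lambda$ and $X\le K/\Lambda$ except with probability $O(c_0\delta)$. Assume these two bounds.

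*Step 5.* Suppose that $a$ is deleted by a retirement during its own examination. The last batch contains an arm $j$ with $\mu(a,P_j)<u-6\eta$, and $j\in\mathcal D_4$ by (8). This examination retires at most $r_j+B-1$ arms, and $r_j\ge1$. Different examinations give different arms $j$, since no arm is retired twice.

Including the checks of $o(a)$ and the final examination, the precise calls of Step 5 have total size at most
$$2\Sigma+M(B-1)+X+K/\Lambda+1\le5K/\Lambda+1.$$
Steps 2 and 4 add at most $2K/\Lambda$, so the abort rule is not triggered.

Finally, suppose that $o(a)$ is returned and that $\mu(a,P_j)<u-8\eta$ for some $j$. Then $j\in\mathcal D_4$, and its position in the ordering of $a$ is at most $r_j\le\Sigma\le K/\Lambda$. So $j$ has been retired, which would have deleted $a$ at either threshold. This contradiction gives $s_{o(a)}\ge u-8\eta-6\eta=v-16\eta$.

The exceptional events have total probability $O(c_0\delta)$, which is at most $\delta$ for small $c_0$. ∎

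*Proof of Theorem 2.* For any nonempty $I\subseteq[K]$, we maintain an arm $i\in I$ and numbers $\lambda,w$ with
$$\lambda\le s_i\le\max_{k\in I}s_k\le\lambda+w.\tag{9}$$
Start with any $i$, $\lambda=0$ and $w=1/2$. While $w>\varepsilon$, call Maximin-Test with $v=\lambda+2w/3$ and $\eta=w/48$. If it returns an arm, take that arm as $i$ and increase $\lambda$ by $w/3$. In either case, replace $w$ by $2w/3$. By Lemma 10, a correct call preserves (9).

Give the $k$th call from the end error probability $2^{-k}\delta$. It has $\eta\ge(3/2)^{k-1}\varepsilon/48$. The inequality $\binom{L+g+g'}L\le\binom{L+g}L\binom{L+g'}L$ gives $\log M_\eta\le48\log M_\varepsilon$. The budgets therefore sum to $O(\Psi)$, and (9) holds with $w\le\varepsilon$ with probability at least $1-\delta$. Taking $I=[K]$ proves the theorem. ∎

## Appendix D: Proof of Theorem 3

*Lower bound.* Take $q=\lfloor c\log K\rfloor$ and $\theta=(K\log q/T)^{1/3}$. For large $K$ we have $\theta\le K^{-1/4}$, so Lemma 6(a) applies if $c$ is small. Let $R$ be the largest expected regret of an algorithm on that family.

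If $R\le T\theta/4$, the arm pulled in a uniformly random round is a winner with probability at least $3/4$. Lemma 6 then gives $R\ge cK\theta^{-2}\log q=cT\theta$. In either case,
$$R\ge cT\theta\ge c(K\log\log K)^{1/3}T^{2/3}.$$
The perturbation at the start of Appendix B extends this to instances with a strict Condorcet winner.

*Upper bound.* Put $\varepsilon=(K\log\log K/T)^{1/3}$ and $\varepsilon_r=2^r\varepsilon$. Start with any arm $j$, and run stages $r=0,1,\dots$ up to the first with $\varepsilon_r\ge1/2$.

In stage $r$, run the procedure for (9) twice, with accuracy $\varepsilon_r$ and error probability $4^{-r-1}$. The run on $I=[K]$ returns $(i,\lambda)$, and the run on $I=\{j\}$ returns $(j,\lambda')$. Replace $j$ by $i$ if $\lambda>\lambda'+\varepsilon_r$.

If both runs are correct, the stage does not decrease $s_j$ and ends with $\Delta_j\le2\varepsilon_r$. A union bound over stage $r$ and all later stages shows that the final arm satisfies $\mathbb P[\Delta_j>2\varepsilon_r]\le4^{-r}$. Hence $\mathbb E[\Delta_j]=O(\varepsilon)$.

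The stages use $O(K\varepsilon^{-2}\log\log K+K\varepsilon^{-1}\log K)$ pulls. This is $O(T\varepsilon)$, because $T\ge K^2$ implies $\varepsilon\log K=O(1)$. Pulling $j$ in all remaining rounds gives $\mathbb E[R_T]=O(T\varepsilon)$, which is the stated rate. ∎
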